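# Delayed Mean-Field Density Feedback: Self-Sustained Traveling Swarms and the Saturation That Removes Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large robotic swarm can be steered by feeding its density back into its velocity field. Zheng, Han and Lin proposed such a law that never divides by the density and converges globally for every nonnegative gain. We ask whether this guarantee survives when the density is exact but arrives late. We embed the law in a family with gain $\alpha$ and denominator $1+\beta p/p_*$, where $p_*$ is the target, and write $\sigma$ for the diffusivity. For a constant gain, a uniform target on a torus of dimension one or two, and any fixed positive delay, we prove that all solutions converge if and only if $\alpha\le\beta\sigma$. Thus the original law ($\beta=0$) fails there for every positive gain and every positive delay, even when the target is linearly stable. Almost the whole swarm can travel forever in a narrow band, pushed by its own delayed image. Sufficiency extends to convex domains of dimension at most two, smooth positive targets and variable gains, and a strict margin gives exponential input-to-state stability (ISS). Finally, for a uniform target in a cube with reflecting walls, suitable arbitrarily small time-periodic gains also make the original law fail.

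## I. Introduction

The size of a robotic swarm makes it natural to control its density rather than its members. The density obeys a Fokker–Planck equation, and density feedback provides closed-form velocity fields that stabilize it.

The feedback laws in [2]–[4] divide by the density. Zheng, Han and Lin [1] removed this denominator. Their law is globally exponentially stable for every gain $\alpha(x,t)\ge0$, and they studied its interconnection with density filters by means of ISS. More recent work establishes ISS of perturbed Wasserstein gradient flows [5] and local ISS of finite swarms over long horizons [6]. These results bound the tracking error in terms of the size of a disturbance. However, estimating and broadcasting a density takes time. The resulting error is generated by the motion of the swarm itself, so such bounds do not decide whether it dies out.

Small delays are known to destabilize some linear PDEs through their high-frequency modes [7], [8], while Lyapunov–Krasovskii functionals certify stability for others [9]. The closest work to ours is in colloid physics. Tarama, Egelhaaf and Löwen [10] found traveling bands under delayed finite-range repulsion, using simulation and density functional theory. Kopp and Klapp [11] studied a particle propelled by repulsion from its past position. The propulsion mechanism below is the one described in those papers. To our knowledge, rigorous waves at arbitrarily small gain and delay, and an exact threshold for global convergence, have not been obtained before.

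In this work, we restore a tunable denominator $1+\beta p/p_*$ and determine how large it must be. There are three contributions.

1. If $\alpha(x,t)\le\beta\sigma$, no delay creates a periodic orbit. In dimension at most two all solutions converge, and a strict margin gives exponential ISS.
2. For a uniform target on a torus, every constant gain $\alpha>\beta\sigma$ and every positive delay admit traveling waves of arbitrarily large amplitude. For the law of [1] we find their asymptotic shape and speed.
3. For a uniform target in a reflecting cube and any positive delay, the law of [1] has large periodic orbits for suitable arbitrarily small variable gains.

Section II gives preliminaries and Section III states the problems. Section IV contains the results and proofs, and Section V gives examples.

## II. Preliminaries

### A. Notations

The domain $\Omega$ is a bounded convex open subset of $\mathbb R^n$ or the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The target density $p_*$ is smooth and positive on $\bar\Omega$. We write $d\mu=p_*dx$, $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $f_\tau(t)=f(t-\tau)$ and $z_+=\max(z,0)$. The constant $C$ may change from line to line.

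**Lemma 1.** If $n\le2$, there is $C_0>0$ such that every $g\in H^1(\Omega)$ with $\int g\,d\mu=0$ satisfies
$$\log\int e^g\,d\mu\le C_0\|\nabla g\|_\mu^2 .$$

*Proof.* The inequalities of Trudinger [12] and Poincaré give $\int e^{g^2/K^2}d\mu\le2$ with $K=C\|\nabla g\|_\mu$. A centered random variable with this property satisfies $\int e^gd\mu\le e^{CK^2}$ [13, Prop. 2.5.2]. ∎

### B. Input-to-state stability

For a positive density $p(t)$, put $u=p/p_*$ and $h=\log u$. Given a diffusivity $\sigma$ and a delay $\tau$, define
$$E(t)=-\int h\,d\mu,\qquad D(t)=\|\nabla h\|_\mu^2,\qquad M_0=E(0)+\frac\sigma2\int_{-\tau}^0D(s)\,ds .$$
The quantity $E$ is the relative entropy of $p_*$ with respect to $p$. Pinsker's inequality gives $\|p-p_*\|_{L^1}^2\le2E$. We use $M_0$ as the size of the initial history.

**Definition 1.** The closed loop is *exponentially ISS* with respect to an input $\xi$ if there are $C,r>0$ such that all solutions satisfy
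$$\|p(t)-p_*\|_{L^1}^2\le C\Big(e^{-rt}M_0+\sup_{0\le s\le t}\|\xi(s)\|_\mu^2\Big).$$

## III. Problem formulation

As in [1], the robots follow $dX^i_t=v(X_t^i,t)\,dt+\sqrt{2\sigma}\,dB_t^i$. We take $\sigma>0$ constant. Their mean-field density satisfies
$$\partial_tp=-\nabla\cdot(vp)+\sigma\Delta p,$$
with zero flux through $\partial\Omega$. For $\beta\ge0$ and a bounded measurable gain $\alpha(x,t)\ge0$, consider
$$v=-\alpha\frac{\nabla u_\tau}{1+\beta u_\tau}+\sigma\frac{\nabla p_*}{p_*}+\xi, \tag{1}$$
where the disturbance $\xi$ is locally bounded in time with values in $L^2$. The law of [1] is the case $\beta=\tau=0$, $\xi=0$. The closed loop is
$$p_*\partial_tu=\nabla\cdot\big(p_*(\sigma\nabla u-ub)\big),\qquad b=-\alpha\frac{\nabla u_\tau}{1+\beta u_\tau}+\xi . \tag{2}$$

A *solution* is a function $u$ on $\Omega\times[-\tau,\infty)$ with $\int u\,d\mu=1$ that satisfies (2) and the boundary condition weakly for $t>0$. On bounded time intervals we require that $u$ and $1/u$ be bounded and that $u\in C_tL^2_x\cap L^2_tH^1_x$. Equation (2) is linear on each interval $[k\tau,(k+1)\tau]$. On a torus, for example, smooth data with a positive history therefore determine a unique global solution.

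When $\tau=0$ and $\xi=0$, the Lyapunov argument of [1] gives exponential convergence for all $\alpha$ and $\beta$. From now on, $\tau>0$.

**Problem 1 (Delay-robust control).** Find conditions on $\alpha$ and $\beta$ under which every solution converges to the target.

**Problem 2 (Sharpness).** Determine whether these conditions can be relaxed when the delay is small, and describe the obstruction.

**Remark 1.** Linearization does not answer these problems. For constant $\alpha$, the modes of (2) at $u=1$ satisfy
$$\dot z=-\nu\Big(\sigma z+\frac{\alpha}{1+\beta}z_\tau\Big),$$
where $\nu$ ranges over the positive eigenvalues of $-p_*^{-1}\nabla\cdot(p_*\nabla)$. By the classical criterion [14], all modes are stable if $\alpha\le(1+\beta)\sigma$, and all sufficiently high modes are unstable otherwise. The global threshold found below is $\beta\sigma$. For the law of [1], these two thresholds are $\sigma$ and $0$.

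## IV. Main results

### A. Saturated density feedback laws

The dissipation of $E$ is an integral against the fixed measure $\mu$. This allows the present and delayed gradients to be compared in a Krasovskii functional of the usual form.

**Theorem 1.** Let $\beta>0$ and $0\le\alpha(x,t)\le\kappa\beta\sigma$, where $0<\kappa\le1$. For every $\tau>0$ the following hold.

- (i) If $\xi=0$, then $E(t)\le M_0$ for $t\ge0$, and $p_*$ is the only time-periodic solution.
- (ii) If $\xi=0$ and $n\le2$, then every solution satisfies $\|p(t)-p_*\|_{L^1}\to0$.
- (iii) If $\kappa<1$ and $n\le2$, the closed loop is exponentially ISS. More precisely,
$$E(t)\le e^{-rt}M_0+\frac{\sup_{0\le s\le t}\|\xi(s)\|_\mu^2}{r\sigma(1-\kappa)},\qquad r=\min\Big\{\frac{\sigma(1-\kappa)}{4C_0},\frac{\log(1/\kappa)}\tau\Big\}.$$

*Proof.* For $\Psi\in C^2(0,\infty)$, testing (2) with $\Psi'(u)$ gives
$$\frac d{dt}\int\Psi(u)\,d\mu=-\int u^2\Psi''(u)\,\nabla h\cdot(\sigma\nabla h-b)\,d\mu. \tag{3}$$
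In particular, $\dot E=-\sigma D+\int\nabla h\cdot b\,d\mu$. Put
$$\tilde D=\int\frac{|\nabla h|^2}{1+\beta u}\,d\mu .$$
Since $\big(\frac{\beta u}{1+\beta u}\big)^2\le1-\frac1{1+\beta u}$, we have $\|b-\xi\|_\mu^2\le\kappa^2\sigma^2(D_\tau-\tilde D_\tau)$.

For $r\ge0$ with $e^{-r\tau}\ge\kappa$, define
$$W(t)=E(t)+\frac\sigma2\int_{t-\tau}^te^{-r(t-s)}D(s)\,ds.$$
Then $W(0)\le M_0$, and Young's inequality gives
$$\dot W+rW\le rE-\frac{\sigma(1-\kappa)}2D-\frac{\kappa\sigma}2\tilde D_\tau+\sqrt D\,\|\xi\|_\mu. \tag{4}$$

(i) Take $r=0$ and $\xi=0$. Then $W\le M_0$ and $\int_0^\infty\tilde D\,dt<\infty$. For a periodic solution this forces $\tilde D=0$ almost everywhere, so $u=1$.

(ii) Let $t_k\to\infty$. The integrals of $D$ over intervals of length $\tau$ are bounded, and those of $\tilde D$ tend to zero. By Markov's inequality there are $s_k\in[t_k-\tau,t_k]$ with $D(s_k)\le C$ and $\tilde D(s_k)\to0$.

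The mean of $h(s_k)$ is $-E(s_k)\in[-M_0,0]$, so $h(s_k)$ is bounded in $H^1$. Along a subsequence it converges in $L^2$ and almost everywhere to some $h_\infty$. Let $g'(z)=(1+\beta e^z)^{-1/2}$. The function $g$ is Lipschitz and strictly increasing, and $\|\nabla g(h(s_k))\|_\mu^2=\tilde D(s_k)\to0$. Hence $h_\infty$ is constant.

Lemma 1, applied to $2(h+E)$, gives $\int u(s_k)^2d\mu\le e^{4C_0D(s_k)}\le C$. Thus $u(s_k)$ converges in $L^1$ to a constant, which equals $1$ by conservation of mass.

Now take $\Psi(u)=\sqrt{1+(u-1)^2}-1$. It satisfies $\Psi\le|u-1|$ and $0\le u^2\Psi''\le C(1+\beta u)^{-1/2}$. By (3),
$$\int\Psi(u(t_k))\,d\mu\le\int|u(s_k)-1|\,d\mu+C\int_{t_k-\tau}^{t_k}\sqrt{\tilde D\,D_\tau}\,dt\longrightarrow0 .$$
Jensen's inequality gives $u(t_k)\to1$ in $L^1$ along the subsequence. Since $(t_k)$ was arbitrary, (ii) follows.

(iii) As $\int e^hd\mu=1$, Lemma 1 gives $E=\log\int e^{h+E}d\mu\le C_0D$. Also,
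$$\sqrt D\,\|\xi\|_\mu\le\frac{\sigma(1-\kappa)}4D+\frac{\|\xi\|_\mu^2}{\sigma(1-\kappa)}.$$
For the stated $r$, (4) becomes $\dot W+rW\le\|\xi\|_\mu^2/(\sigma(1-\kappa))$. Integration completes the proof. ∎

**Remark 2.** Suppose (1) uses estimates of $p$ and $\nabla p$ with errors $\epsilon$ and $\epsilon_g$, as in [1], and takes the positive part of the estimated density in the denominator. This multiplies the gain by at most $1+\beta\sup|\epsilon/p_*|$. It also adds a disturbance bounded by $C(\|\epsilon_\tau\|_{L^2}+\|(\epsilon_g)_\tau\|_{L^2})$. Part (iii) therefore gives ISS with respect to these errors, provided $\kappa(1+\beta\sup|\epsilon/p_*|)<1$.

### B. Traveling waves and sharpness

In this subsection $\Omega=\mathbb T^n$, $p_*=1$, $\xi=0$, and $\alpha$ is constant. Put $a=\alpha/\sigma$, and let $G(y)=\exp(y-e^y)$ be the Gumbel density. Constants depend only on $a$ and $\beta$.

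**Theorem 2.** Let $a>\beta\ge0$. For $\tau>0$ and an integer $j\ge0$, let $c_0$ be the positive root of $\sigma\tau c^2-jc=1$. If $c_0$ is sufficiently large, then (2) has a solution
$$p(x,t)=U\big(c(\sigma ct-x_1)\big),\qquad c\ge c_0,$$
where $U$ is smooth, positive and $c$-periodic. As $c_0\to\infty$:

- (i) A fraction $1-o(1)$ of the mass lies in a moving band of width $O(c^{-1}\log c)$.
- (ii) If $\beta=0$, then after a translation $\sup_{|y|\le c/2}|U(y)/c-G(y)|\to0$, and
$$\sigma\tau c^2-jc=\log(ac)+o(1). \tag{5}$$

For fixed $\tau$, the theorem applies to all large $j$. This integer counts the laps completed during one delay. For small $\tau$ it also applies to $j=0$. In that case (5) gives, for the law of [1], the speed
$$\sigma c\sim\sqrt{\frac{\sigma}{2\tau}\log\frac1\tau}\qquad(\tau\to0).$$
These bands become faster and narrower as the delay shrinks.

We first derive an equation for the profile. Let $F(u)=(a/\beta)\log(1+\beta u)$ if $\beta>0$, and $F(u)=au$ if $\beta=0$. Given a shift $\lambda$ and a continuous $c$-periodic function $U$, set
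$$\varphi_U(s)=s-F(U(s-\lambda)),\qquad R_U(s)=\int_s^\infty e^{-\varphi_U(r)}dr,\qquad \mathcal TU=\frac{e^{\varphi_U}R_U}{R_U(0)} .$$
The function $\mathcal TU$ is positive and $c$-periodic. A smooth fixed point of $\mathcal T$ satisfies
$$U'+U\,[F(U(\cdot-\lambda))]'-U=-1/R_U(0).$$
Differentiating shows that it gives a traveling solution of (2), provided
$$\lambda\equiv\sigma\tau c^2\pmod c,\qquad \frac1c\int_0^cU=1. \tag{6}$$

We construct fixed points for all large $\lambda$ and all $c\ge\lambda^2$, and impose (6) afterward. All estimates are uniform in $c\ge\lambda^2$.

Let $z_0<z_1<0<z_2<z_3$ be constants chosen below. Let $\chi$ equal $1$ on $[z_1\lambda,z_2\lambda]$, vanish outside $(z_0\lambda,z_3\lambda)$, and interpolate linearly in between. On the period $I=[z_0\lambda,z_0\lambda+c]$, define $\mathcal T_0U=\chi e^{\varphi_U}$, and extend it periodically. The equation
$$U=\mathcal T_0U+g \tag{7}$$
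can be solved recursively. Indeed, $U=g$ outside the support of $\chi$, and the support is covered from left to right in a bounded number of steps of length $\lambda$.

Let $U_0\ge0$ be the solution for $g=0$. Write $\varphi=\varphi_{U_0}$, $R=R_{U_0}$ and $\omega=1+\beta U_0$. The defect of this approximate profile is measured by
$$Q=\frac{e^{\varphi}}{\omega R(0)}\Big[(1-\chi)R+\chi\,|R-R(0)|\Big],\qquad \varepsilon=\sup_IQ .$$
Put $\Gamma=1$ if $\beta>0$, and $\Gamma=e^{2\lambda}$ if $\beta=0$.

**Lemma 2.** If $a>\beta$, the constants $z_i$ and a constant $\gamma>0$ can be chosen so that, as $\lambda\to\infty$,
$$\varepsilon\Gamma\to0,\qquad\log\int_IU_0=(\gamma+o(1))\lambda .$$
If $\beta=0$, then also
$$ae^{-\lambda}U_0(s)-G(s-\lambda+\log a)\to0\quad\text{in }L^\infty(I)\text{ and }L^1(I). \tag{8}$$

*Proof.* Put $\varepsilon_1=R(0)^{-1}\int_{z_0\lambda}^{z_2\lambda}e^{-\varphi}$. Using $\varphi(s)\le s$ and $R(s+c)=e^{-c}R(s)$, we obtain for $s\in I$
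$$Q(s)\le
\begin{cases}
\varepsilon_1U_0/\omega+(1+\varepsilon_1)e^{z_1\lambda},& s\le z_2\lambda,\\[2pt]
e^{\varphi(s)},& s\ge z_2\lambda,\\[2pt]
R(0)^{-1}\displaystyle\int_s^{z_0\lambda+c}e^{\varphi(s)-\varphi(r)}dr+(1+\varepsilon_1)e^{z_0\lambda},& s\ge z_3\lambda .
\end{cases} \tag{9}$$
Both of the last two bounds hold for $s\ge z_3\lambda$.

*Case $\beta>0$.* Put $\kappa=a/\beta>1$. Then $|F(e^z)-\kappa z_+|\le C$ for all $z$. Define
$$H(z)=z\quad(z\le1),\qquad H(z)=z-\kappa H(z-1)_+\quad(z\ge1).$$
If $H$ were nonnegative at all positive integers, the recursion would give
$$H(k)=\frac k{1+\kappa}+\frac{\kappa\,(1-(-\kappa)^k)}{(1+\kappa)^2}.$$
This is negative for large even $k$, because $\kappa>1$. Hence there is a first positive integer $m$ with $H(m)<0$. Write $H(m)=-4\eta$.

By induction, $H$ is affine on $[k-1,k]$ for $1\le k\le m$. It is nonnegative on $[0,m-1]$ and decreasing on $[m-1,m]$. Choose $z_0=-2\eta$, $z_1=-\eta$ and $z_3=m$, and let $z_2\in(m-1,m)$ satisfy $H(z_2)=-\eta$.

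Redefine $H(z)=z$ for $z\ge m+1$. Then $H$ is Lipschitz and has slope at least $1$ on $[m,\infty)$. On $[z_0\lambda,m\lambda]$, the cutoff equals $1$ wherever $H(s/\lambda)\ge0$. Induction over the steps of (7) therefore gives
$$|\varphi(s)-\lambda H(s/\lambda)|\le C\qquad(s\in I). \tag{10}$$

Integrating near $s=m\lambda$ yields $R(0)\ge e^{4\eta\lambda}/C$. Since $H\ge-2\eta$ on $[z_0,z_2]$, we get $\varepsilon_1\le C\lambda e^{-2\eta\lambda}$. In the three lines of (9) use, respectively, $U_0/\omega\le1/\beta$, the bound $H\le-\eta$ on $[z_2,z_3]$, and the slope bound. This gives $\varepsilon\le Ce^{-\eta\lambda}$. By (10), the integral estimate holds with $\gamma=\max_{[0,m]}H$.

*Case $\beta=0$.* Choose $(z_0,z_1,z_2,z_3)=(-4,-3,\frac32,\frac74)$. Put $V(s)=aU_0(s-\lambda)$, so that $\varphi=s-V$. We have $0\le V(s)\le ae^{s-\lambda}$ on $I$. Inserting this bound in the recursion gives
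$$ae^{s-\lambda}\exp(-ae^{s-2\lambda})\le V(s)\le ae^{s-\lambda}\qquad(-2\lambda\le s\le\tfrac52\lambda). \tag{11}$$
With $y=s-\lambda+\log a$, it follows that
$$ae^{-\lambda}U_0(s)=\chi(s)\exp\big(y-(1+o(1))e^y\big)$$
uniformly on $[-2\lambda,\frac74\lambda]$. On the rest of $I$, both terms in (8) tend to zero in both norms. This proves (8) and gives $\gamma=1$.

By (8), $e^{-\lambda}V(s)=G(y-\lambda)+o(1)$ uniformly on $I$. Since $\max G=1/e>1/3$, we have $R(0)\ge\exp(e^\lambda/3)$ for large $\lambda$. On $[z_0\lambda,z_2\lambda]$ we have $-\varphi\le4\lambda+ae^{\lambda/2}$. Hence $\varepsilon_1\le\exp(-e^\lambda/4)$, and the first bound in (9) is $O(e^{-3\lambda})$.

Let $s_*=2\lambda+2-\log a$. On $[z_2\lambda,s_*]$, (11) gives $V\ge e^{\lambda/2}/C$, so the second bound in (9) is $O(e^{-3\lambda})$ there. For $s\ge s_*$ in $I$ we have $V\le e^\lambda/6$, because $G\le G(2)<1/6$ on $[2,\infty)$. The third bound is then at most $\exp(-e^\lambda/6)+2e^{-4\lambda}$. Thus $\varepsilon\Gamma=O(e^{-\lambda})$. ∎

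**Lemma 3.** For all large $\lambda$ and all $c\ge\lambda^2$, the map $\mathcal T$ has a smooth fixed point $U$ with $|U-U_0|\le C\varepsilon\Gamma\omega$. Its mean depends continuously on $(\lambda,c)$.

*Proof.* Let $X$ be the space of continuous $c$-periodic functions with norm $\|g\|=\sup|g|/\omega$. Let $\mathcal B$ be the closed ball of radius $1/(2a)$ about $U_0$. On $\mathcal B$ we have $1+\beta U\ge\omega/2$, so $F'(U)\le2a/\omega$. Consequently,
$$|\varphi_U-\varphi_{\tilde U}|(s)\le2a\,\frac{|U-\tilde U|}\omega(s-\lambda)\qquad(U,\tilde U\in\mathcal B). \tag{12}$$

*Existence.* On $I$, the remainder $\mathcal E=\mathcal T-\mathcal T_0$ is
$$\mathcal EU(s)=\frac{e^{\varphi_U(s)}}{R_U(0)}\Big[(1-\chi)\int_s^\infty e^{-\varphi_U}-\chi\int_0^se^{-\varphi_U}\Big].$$
Changing $\varphi_U$ by at most $\theta$ multiplies each of the two terms by a factor in $[e^{-3\theta},e^{3\theta}]$. By (12), both the size and the Lipschitz constant of $\mathcal E$ on $\mathcal B$ are at most $C\varepsilon$.

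Inequality (12) also gives
$$|\mathcal T_0U-\mathcal T_0\tilde U|(s)\le CU_0(s)\,\frac{|U-\tilde U|}\omega(s-\lambda).$$
Each step of (7) thus amplifies errors by at most $1+C\sup(U_0/\omega)$, with the supremum taken over that step. For $\beta>0$ these factors are bounded. For $\beta=0$ they are bounded on $s\le0$, and they are $O(e^\lambda)$ on the two remaining steps by (8).

By induction over the steps, there is a constant $C_1$ such that the solution operator $\mathcal S$ of (7) maps the ball $\|g\|\le1/(2aC_1\Gamma)$ into $\mathcal B$ with Lipschitz constant $C_1\Gamma$. Since $\varepsilon\Gamma\to0$, the map $\mathcal E\circ\mathcal S$ is a contraction of this ball. Its fixed point satisfies $\|g\|\le C\varepsilon$. Then $U=\mathcal Sg$ satisfies $U=\mathcal TU$ and $\|U-U_0\|\le C\varepsilon\Gamma$.

*Continuity.* Rescale the period to $1$ and use $g/\omega$ as the unknown. Locally in $(\lambda,c)$, this gives a uniform contraction on a fixed sup-norm ball. It is continuous in the parameters at each point of the ball, so its fixed point is continuous in them.

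*Smoothness.* The periodic function $w(s)=e^sR_U(s)/R_U(0)$ is $C^1$. Suppose that $w\in C^k$. Then
$$\Xi(Y,\theta)=Y-w(\cdot+\theta)\,e^{-F(Y(\cdot-\lambda))}$$
is a $C^k$ map into $X$ near $(U,0)$, and $\Xi(U(\cdot+\theta),\theta)=0$. Its derivative in $Y$ at $(U,0)$ is $\mathrm{Id}+\mathcal K$, where
$$\mathcal Kg(s)=U(s)F'(U(s-\lambda))\,g(s-\lambda).$$
Split the factor $U(s)$ as $\mathcal T_0U+\mathcal EU$, and correspondingly write $\mathcal K=\mathcal K_0+\mathcal K_1$. The same recursion gives $\|(\mathrm{Id}+\mathcal K_0)^{-1}\|\le C\Gamma$, while $\|\mathcal K_1\|\le C\varepsilon$. Hence $\mathrm{Id}+\mathcal K$ is invertible.

By the implicit function theorem, the continuous curve $\theta\mapsto U(\cdot+\theta)$ is $C^k$ in $X$. Thus $U\in C^k$ and $w\in C^{k+1}$. Induction completes the proof. ∎

*Proof of Theorem 2.* Let $c(\lambda)$ be the positive root of $\sigma\tau c^2-jc=\lambda$. This enforces the first condition in (6). For $\lambda\ge1$ we have $c_0\le c(\lambda)\le c_0\sqrt\lambda$.

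If $c_0$ is large, Lemma 3 applies throughout the interval
$$\frac{\log c_0}{2\gamma}\le\lambda\le\frac{2\log c_0}\gamma .$$
There the mean of $U$ is continuous in $\lambda$ and equals
$$(1+o(1))\,\frac1c\int_IU_0+o(1).$$
By Lemma 2, as $c_0\to\infty$ this tends to $0$ at the left endpoint and to $\infty$ at the right endpoint. It therefore equals $1$ for some $\lambda$, which completes (6).

Outside the support of $\chi$ we have $U=o(1)$ uniformly. That support has length $O(\lambda/c)$ in the variable $x_1$, which proves (i). If $\beta=0$, then (8) and the unit mean give $e^\lambda=(1+o(1))ac$. This is (5), and (8) then gives the Gumbel limit. ∎

Traveling waves on a torus are time-periodic. Theorems 1 and 2 therefore yield an exact criterion.

**Corollary 1 (Sharp threshold).** Let $\Omega=\mathbb T^n$, $p_*=1$ and $\xi=0$. Fix constants $\alpha>0$, $\beta\ge0$ and $\tau>0$.

- (i) In every dimension, a time-periodic solution other than $p_*$ exists if and only if $\alpha>\beta\sigma$.
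- (ii) If $n\le2$, every solution converges to $p_*$ in $L^1$ if and only if $\alpha\le\beta\sigma$.

### C. Reflecting boundaries

The setting of [1] has reflecting walls and allows any gain $\alpha(x,t)\ge0$. We now show that the walls do not restore its guarantee, however small an upper bound is imposed on the gain.

**Theorem 3.** Let $\Omega=(0,1)^n$, $p_*=1$, $\beta=0$ and $\xi=0$. For every $\tau>0$, $\bar\alpha>0$ and $\delta\in(0,1)$, there is a smooth time-periodic gain with $0\le\alpha\le\bar\alpha$ for which (2) has a smooth positive time-periodic solution with the following property. Once in each period, mass at least $1-\delta$ lies in $\{x_1<\delta\}$, and half a period later as much lies in $\{x_1>1-\delta\}$.

*Proof.* We sweep a diffusing mass back and forth with a hard piston, smooth the result, and realize its flux by the delayed feedback. We work on $[0,L]$ with $L$ large, and put $d(y)=\min(1,y,L-y)$. Constants are independent of $L$.

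*Step 1: the piston.* Place a unit mass at $y=0$ at time $-8$. Let its density $\rho^0$ follow the Neumann heat equation until time $0$. For $0<t<L$, set $\rho^0=0$ on $y<t$ and solve
$$\rho^0_t=\rho^0_{yy}\ \ (t<y<L),\qquad \rho_y^0+\rho^0=0\ \ (y=t),\qquad\rho^0_y=0\ \ (y=L).$$
Mass is conserved, so $\rho^0$ tends to the unit mass at $L$ as $t\uparrow L$. Continue by $\rho^0(y,t+L+8)=\rho^0(L-y,t)$. The period is $2L+16$.

Let $k(t)\ge0$ be the density just ahead of the piston. For $0<t<L$, integration by parts gives
$$\frac d{dt}\int\rho^0\psi=\int\rho^0(\psi_t+\psi_{yy})+k(t)\psi_y(t,t)-\rho^0(L,t)\psi_y(L,t). \tag{13}$$
We need four properties of the rightward sweep.

(a) *The function $q=-\rho^0_y$ is nonnegative for $t_+<y<L$.* For $t\le0$, this is the monotonicity of the Neumann heat kernel started at an endpoint. For $t>0$, $q$ solves the heat equation with boundary values $k$ and $0$, and the maximum principle applies [15].

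(b) *For $0<r\le1$, the mass within distance $r$ of the piston is at least $r/C$. In particular, $k\ge1/C$.* Take $\psi=\cosh((y-t)/2)$ in (13). Since $\psi_t+\psi_{yy}\le\frac12-\frac14\psi$, we get $\int\rho^0\psi\le C$. Half of the mass thus stays within a bounded distance of the piston, and (a) gives the claim.

(c) *The integral of $k(t)d(t)$ over any subinterval of $[0,L]$ of length at most $2$ is bounded by $C$.* In (13), take $\psi=\psi(y)$ with $\psi'$ equal to $d$ times a Lipschitz cutoff for that interval. Then $\psi'\ge0$, $\psi'(L)=0$, and $\psi$ and $\psi''$ are uniformly bounded.

(d) *We have $q(y,t)\ge d(y)/C$ whenever $-7\le t\le L-3$, $0\le y\le L$ and $1\le y-t\le9$.* The Gaussian formula for the Neumann kernel gives $q\ge y/C$ on $[0,10]\times[-7,0]$. Comparison in the strip $0<y-t<10$ extends the claim to $t\le1$.

For $t_0\ge1$, consider the region
$$t_0-1<t\le t_0,\qquad t<y<\min(L,t_0+10).$$
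By (a) and (b), $q$ dominates the solution of the heat equation that equals $1/C$ on the piston and $0$ on the rest of the parabolic boundary. Up to translation, these regions form a compact family indexed by $\min(L-t_0,10)\in[3,10]$. The strong maximum principle and Hopf's lemma [15] give (d) uniformly.

*Step 2: smoothing.* Extend $\rho^0$ evenly about $y=0$ and $y=L$. By (13), in distributions,
$$\rho_t^0=\rho^0_{yy}-\phi_y^0 .$$
Here $\phi^0$ is odd about both endpoints and vanishes during the pauses. During the rightward sweep, its restriction to $(0,L)$ is a point mass of size $k(t)$ at $y=t$. Property (c) makes this distribution well defined at the ends of the sweep.

Let $\zeta(y)$ be the even unit-mass mollifier proportional to $\exp(-1/(1-y^2))$ on $(-1,1)$. Convolve $\rho^0$ and $\phi^0$ with $\zeta(y)\zeta(t)$. We obtain smooth time-periodic functions $\rho\ge0$ and $\phi$ with
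$$\rho_t=\rho_{yy}-\phi_y,\qquad \int_0^L\rho\,dy=1,\qquad \rho_y=\phi=0\ \text{ at }y=0,L. \tag{14}$$

On odd extensions, spatial convolution has the kernel
$$K(y,y')=\zeta(y-y')-\zeta(y+y')-\zeta(2L-y-y')\ge0,\qquad y,y'\in[0,L].$$
Thus, in the half-period $-4\le t\le L+4$,
$$\phi(y,t)=\int_0^L\zeta(t-t')K(y,t')k(t')\,dt'\ge0. \tag{15}$$
This function is supported in
$$S=\{0\le y\le L,\ -1\le t\le L+1,\ |y-t|\le2\}.$$

For $(y,t)\in S$, the convolution defining $\rho(y,t-5)$ involves only points covered by (d) and their reflections. In particular, it does not meet the piston. Since $\int_0^LK(y,y')d(y')\,dy'\ge d(y)/2$, we obtain
$$-\rho_y(y,t-5)\ge d(y)/C\quad\text{on }S. \tag{16}$$

Next we bound the flux by the density. Write $\zeta(y)=g(y^2)$, where $g$ is nonincreasing and $|g'|\le C\sqrt g$. The identity $(y+y')^2-(y-y')^2=4yy'$ and its counterpart at $L$ give
$$K(y,y')\le C\,d(y)\,d(y')\sqrt{\zeta(y-y')}.$$
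Let $\theta=\max_{0\le t'\le L}\zeta(t-t')\zeta(y-t')$. By (15) and (c), $\phi\le Cd(y)\sqrt\theta$.

On the other hand, the mollifying kernel is at least $\theta/2$ within distance $\theta/C$ of a maximizing point $(t',t')$. By (b), this implies $\rho(y,t)\ge\theta^3/C$. Hence
$$0\le\phi\le C\,d(y)\,\rho^{1/6}\quad\text{on }S. \tag{17}$$

*Step 3: the gain.* Put $P=\delta+(1-\delta)L\rho$ and
$$A(y,t)=\frac{\phi(y,t)}{-P(y,t)\,\rho_y(y,t-5)}\quad\text{on }S.$$
Set $A=0$ on the rest of the half-period, and continue by mirror symmetry. Both $\phi$ and $\rho_y$ are smooth multiples of $y(L-y)$, so (16) shows that $A$ is smooth. By (16) and (17),
$$0\le A\le\frac{C\rho^{1/6}}{\delta+(1-\delta)L\rho}\le C_\delta L^{-1/6}.$$
Equation (14) becomes
$$P_t=\big(P_y+A\,P\,P_y(y,t-5)\big)_y,$$
with zero flux at both endpoints.

The function $(\sigma\tau L^2-5)/(2L+16)$ is continuous and unbounded, so it is an integer for arbitrarily large $L$. For such $L$, periodicity shows that
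$$p(x,t)=P(Lx_1,\sigma L^2t),\qquad\alpha(x,t)=\sigma A(Lx_1,\sigma L^2t)$$
solve (2) with delay $\tau$. Moreover, $\alpha\le\bar\alpha$ if $L$ is large.

At scaled time $-4$, the density $\rho$ has Gaussian tails uniformly in $L$. The mass of $p$ in $\{x_1<\delta\}$ then tends to $1-\delta+\delta^2$ as $L\to\infty$. Mirror symmetry gives the same statement at the opposite face. ∎

**Remark 3.** The solutions in Theorems 2 and 3 use exact values of the density and its gradient. They are therefore solutions of the interconnection in [1] with zero estimation error, once the velocity command reaches the robots $\tau$ late.

## V. Examples

The following are evaluations of the formulas above, not simulations.

For $\alpha=\frac32\beta\sigma$, the recursion in Lemma 2 gives
$$H(1),\dots,H(6)=1,\ \tfrac12,\ \tfrac94,\ \tfrac58,\ \tfrac{65}{16},\ -\tfrac3{32}.$$
On a logarithmic scale the wave has three humps. As $\alpha\downarrow\beta\sigma$, the first negative value of $H$ moves to infinity, and the construction ceases to close at the threshold.

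The simulation in [1] uses $\sigma=5\times10^{-5}$ and $\alpha=0.003$ on a square. Theorem 1 gives convergence for every delay once $\beta\ge60$. This protection has a cost. Since $\alpha\le\beta\sigma$ implies $\alpha/(1+\beta)<\sigma$, the undelayed linearized decay rate is less than twice the rate without feedback.

With the same $\alpha$ and $\sigma$ on a torus, take $\beta=0$, $\tau=1$ and $j=0$. Dropping the $o(1)$ in (5) gives $c\approx452$, a speed of about $0.023$ and a length scale of about $0.002$. This scale is below the kernel bandwidth $0.04$ used in [1]. Our results concern the mean-field model and make no prediction about that discretization.

## VI. Conclusion

This paper determined when delayed density feedback converges globally for a uniform target and a constant gain on the circle or the two-torus. The condition is $\alpha\le\beta\sigma$ for every positive delay, so the law without a denominator admits no safe positive gain there. The condition remains sufficient for variable gains and general targets on convex domains of dimension at most two. We have not determined whether the traveling waves attract nearby solutions, whether small constant gains also fail under reflecting walls, or whether Theorem 1(ii) holds for $n\ge3$.
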